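# Broadcast Priorities in the Energy Harvesting Diamond Channel: $m$ Steps Lose About $1/m^2$ with Two Relays and $1/m$ with Three

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study offline decode-and-forward transmission over the Gaussian diamond channel with energy harvesting nodes and unlimited batteries and data buffers. Gurakan and Ulukus characterized the optimal source rates through a broadcast priority that may change in every slot. We ask how far this description can be shortened. Suppose the priority must be constant on each of at most $m$ intervals, chosen with knowledge of all energy arrivals. First, we show that with two relays the worst-case throughput loss per slot, over all horizons, noise variances and arrivals, is $\Omega(m^{-2})$ and $O(m^{-2}\log^2 m)$. Second, we show that this rate is special to two relays: with $K\ge3$ relays and nested messages, the worst-case loss is $\Theta(\log(1+K/m))$. Finally, we fix the source power at its single-user allocation and count the bits that the source must learn about the relay energies to lose at most $\varepsilon$ per slot. Up to logarithmic factors, the worst-case count over all horizons is $\varepsilon^{-1/2}$ for two relays and $\varepsilon^{-1}$ for any fixed larger number.**

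## I. INTRODUCTION

We study the energy harvesting diamond channel of Gurakan and Ulukus [1]. A source broadcasts to two relays, which buffer the decoded data and forward it over a multiple access channel with common data. In [1], the source rates are found by weighting the two broadcast messages with a slot-dependent priority, and the algorithm searches over one priority per slot. Our aim is to find how much of this freedom is needed.

The offline single-user problem is solved in [2]. For a single-hop broadcast channel, one priority, or equivalently one set of cut-off powers, is optimal throughout the transmission [3], [4]. Two-hop networks are treated in [5], [6]. The closest work is [1], whose Lemma 4 states that the priority changes only when a relay buffer is empty. This bounds neither the number of changes nor the cost of omitting some, and we know of no earlier bound of either kind. A related question is the information lost in quantizing a channel output, where binary inputs give an inverse-square law [7], [8]. Our lower bounds reduce to computations of that type. Our upper bounds must also respect data causality, and may merge only consecutive slots.

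In this paper, we first show that exact optimality can require a change after every slot. Nevertheless, with two relays, $m$ intervals lose only $O(m^{-2}\log^2m)$ per slot, whatever the horizon, and the exponent 2 cannot be improved. The reason is that the relays' optimality conditions limit how much the priority can oscillate. Next, we show that a third relay removes this limit, and we determine the worst-case loss within an absolute constant factor for all $K\ge3$ and all $m$. Finally, for fixed source powers and a fixed number of relays, we show that no other description of the source policy achieves better exponents. All results concern the decode-and-forward model below. For two relays, a factor $\log^2m$ remains between our bounds.

## II. SYSTEM MODEL

There are $N$ slots and $K\ge2$ relays, with noise variances $0<\sigma_1^2<\dots<\sigma_K^2$. The destination has unit noise variance. A link with signal-to-noise ratio $x$ has rate $\ln(1+x)$; dividing by $2\ln 2$ gives bits per real channel use. In slot $i$, the source harvests $E_{si}$ and relay $j$ harvests $E_{ji}$.

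The source sends layer $j$ at rate $r_{ji}$, and this layer is decoded by relays $1,\dots,j$. Let $R_{ji}=\sum_{l\ge j}r_{li}$, $c_1=\sigma_1^2$ and $c_j=\sigma_j^2-\sigma_{j-1}^2$. The broadcast region at power $P_i$ is

$$\sum_{j=1}^K c_je^{R_{ji}}\le P_i+\sigma_K^2,\qquad R_{1i}\ge\dots\ge R_{Ki}\ge0. \tag{1}$$

Relay $q$ spends power $p_{qli}\ge0$ on each layer $l\ge q$, and signals of the same layer combine coherently. The forwarded rates $\bar r_{li}\ge0$ satisfy

$$\sum_{l\le j}\bar r_{li}\le u_{ji}\triangleq\ln\Big(1+\sum_{l\le j}\Big(\sum_{q\le l}\sqrt{p_{qli}}\Big)^2\Big),\quad\forall j,i. \tag{2}$$

Energy and data causality at the relays require

$$\sum_{i\le k}\sum_{l\ge j}p_{jli}\le\sum_{i\le k}E_{ji},\qquad \sum_{i\le k}\bar r_{ji}\le\sum_{i\le k}r_{ji},\quad\forall j,k. \tag{3}$$

For $K=2$, this is the model of [1]. For a source policy with rates $R$, let $z(R)$ be the largest throughput $\sum_{j,i}\bar r_{ji}$ under (2) and (3). Let $z^*$ be its maximum over source policies.

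We treat two versions of the problem.

- With *free powers*, $P$ is subject only to $\sum_{i\le k}P_i\le\sum_{i\le k}E_{si}$ for all $k$, as in [1, (11)].
- With *fixed powers*, $P$ is the single-user optimal sequence, as in [1, (14)]. This sequence is non-decreasing, and it equals $(E_{si})$ when the arrivals are non-decreasing [2].

We do not use the assertion in [1, Theorem 1] that the two versions have the same optimum.

A slot uses the *priority* $\lambda\in\mathbb R_+^K\setminus\{0\}$ if its rates maximize $\sum_j\lambda_jr_{ji}$ over (1). The maximizer is unique and meets the power constraint with equality, since that constraint is strictly convex. It has the following standard form [3], [4], [9]. Let $j(y)$ maximize $\lambda_j/(\sigma_j^2+y)$. Then $j(y)=j$ for $x_{j-1}\le y<x_j$, where the *cut-offs* $0=x_0\le x_1\le\dots\le x_K=\infty$ do not depend on the power. At power $P$, the rates are

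$$R_j(P)=\int_0^P\frac{\mathbf 1\{j(y)\ge j\}}{\sigma_{j(y)}^2+y}\,dy. \tag{4}$$

Every choice of cut-offs comes from a priority, by taking $\lambda_{j+1}/\lambda_j=(\sigma_{j+1}^2+x_j)/(\sigma_j^2+x_j)$. Every point of (1) is dominated by one of this form.

An *$m$-step policy* divides the slots into at most $m$ intervals and uses one priority in each. The intervals, the priorities and any free powers may depend on all energy arrivals. Let $z_m$ be the supremum of $z$ over these policies, and define

$$\Delta_K(m)=\sup\frac{z^*-z_m}{N},$$

where the supremum is over $N$, the noise variances and all energy arrivals.

## III. PRIORITY CHANGES AND THROUGHPUT LOSS

We first express the throughput through cuts. A *cut* is a non-decreasing sequence $J_1\le\dots\le J_N$ of levels in $\{1,\dots,K+1\}$. We set $R_{K+1,i}=u_{0i}=0$.

**Lemma 1** *For given source rates and relay powers, the largest throughput is*

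$$\min_J\sum_{i=1}^N\big(R_{J_i,i}+u_{J_i-1,i}\big). \tag{5}$$

**Proof:** Form a network with nodes $(j,i)$ and $[j,i]$, and identify every $[K+1,i]$ with the sink. Join the source to $(j,i)$ with capacity $r_{ji}$. Join $(j,i)$ to $(j,i+1)$ and to $[j,i]$ with infinite capacity. Join $[j,i]$ to $[j+1,i]$ with capacity $u_{ji}$. The maximum flow equals the largest throughput.

Given a network cut of finite capacity, let $J_i-1$ be the largest $j$ with $(j,i)$ on the source side, or $0$ if there is none. The infinite arcs force $J$ to be non-decreasing. In slot $i$, the cut contains source arcs of total capacity at least $R_{J_i,i}$. If $J_i\ge2$, it also contains an arc of capacity $u_{ji}\ge u_{J_i-1,i}$. Conversely, placing the nodes with $j<J_i$ on the source side gives exactly the sum in (5). The max-flow min-cut theorem completes the proof. ∎

Using the same relay powers for two source policies gives

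$$z(R)-z(R')\le\max_J\sum_i\big(R_{J_i,i}-R'_{J_i,i}\big). \tag{6}$$

We now state the main results. Both hold with free powers and with fixed powers.

**Theorem 1** *For two relays and every $m\ge1$,*

$$\frac1{48m^2}\le\Delta_2(m)\le\frac{70\ln^2(m^2+2)}{m^2}.$$

*Moreover, for every $N\ge2$ there is an instance with $z_{N-1}<z^*$.*

**Theorem 2** *For every $K\ge3$ and $m\ge1$,*

$$\max\Big\{\ln\frac{K-1}{m},\ \frac{(K-2)\ln2}{4(4m+K-3)}\Big\}\le\Delta_K(m)\le\ln\Big(1+\frac{2K}{m}\Big).$$

The two sides in Theorem 2 are within a factor of 250. If $K\ge3m$, the first lower bound is at least a third of the upper bound. If $K<3m$, the second is at least $K\ln2/(84m)$.

### A. Upper Bounds

The first step replaces arbitrary rates on an interval by a single priority. The proof is the Gale–Nikaido argument for the existence of market-clearing prices [10].

**Lemma 2** *Let $R$ be a source policy and $I$ an interval of slots. There is a priority whose rates $R'$, at the same powers, satisfy*

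$$\sum_{i\in I}e^{R_{ji}-R'_{ji}}\le|I|,\quad\forall j.$$

**Proof:** For a probability vector $w$, let $R_{\cdot i}(w)$ maximize $\sum_jw_jR_{ji}$ over (1). This corresponds to the priority $\lambda_j=w_1+\dots+w_j$. The maximizer is unique, hence continuous in $w$. Define

$$\zeta_j(w)=\sum_{i\in I}\big(e^{R_{ji}-R_{ji}(w)}-1\big).$$

The region (1) is a polytope in the variables $e^{R_{ji}}$, so first-order optimality gives $w\cdot\zeta(w)\le0$. By Brouwer's theorem, the map sending $w$ to the Euclidean projection of $w+\zeta(w)$ on the simplex has a fixed point. There, $(w'-w)\cdot\zeta(w)\le0$ for every probability vector $w'$. Hence $\zeta_j(w)\le w\cdot\zeta(w)\le0$ for all $j$. ∎

**Proof of the upper bound in Theorem 2:** We may assume $N>m$. Divide the slots into $m$ intervals of length at most $\lceil N/m\rceil\le2N/m$, and apply Lemma 2 to an optimal policy on each.

Fix a cut. Suppose it takes $n_I$ distinct levels on $I$, and takes level $j$ in $\ell_j$ of these slots. By Jensen's inequality and Lemma 2, the contribution of $I$ to (6) is at most

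$$\sum_{j:\,\ell_j>0}\ell_j\ln\frac{|I|}{\ell_j}\le|I|\ln n_I.$$

The cut is monotone, so $\sum_I(n_I-1)\le K$. By Jensen's inequality again,

$$\sum_I\frac{|I|}{N}\ln n_I\le\ln\Big(1+\sum_I\frac{|I|}N(n_I-1)\Big)\le\ln\Big(1+\frac{2K}m\Big).\qquad∎$$

For two relays, write $s_i=R_{1i}$, $b_i=R_{2i}$, $t_i=s_i-b_i$ and $\kappa=c_2/c_1$. We describe the cut-off by $\tau=\ln(1+x_1/\sigma_1^2)$. With $a_i=\ln(1+P_i/\sigma_1^2)$, it gives the rates

$$t_i=\min\{\tau,a_i\},\qquad b_i=\ln\frac{P_i+\sigma_2^2}{c_1e^{t_i}+c_2}. \tag{7}$$

The following structural property is what separates two relays from three. It is proved in the Appendix.

**Lemma 3** *Let $K=2$ and $E_{11},E_{21}>0$. For $\epsilon>0$, let $L=\ln(2+1/\epsilon)$ and $\mathcal T=[(\ln\kappa-L)^+,(\ln\kappa+L)^+]$. With free or fixed powers, there is a source policy of throughput at least $z^*-4\epsilon N$ whose cut-offs satisfy*

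$$\tau_i\in\mathcal T\quad\forall i,\qquad\sum_{i<N}|\tau_{i+1}-\tau_i|\le6L.$$

**Proof of the upper bound in Theorem 1:** Adding $\delta$ to $E_{11}$ and $E_{21}$ changes $z(R)$ by $o(1)$ as $\delta\to0$, uniformly in $R$. Indeed, replacing each relay power $p$ by $(p-\delta)^+$ restores feasibility, and the $u_{ji}$ are uniformly continuous on bounded sets. We may therefore apply Lemma 3, with $\epsilon=1/m^2$.

Let $n=\lceil m/2\rceil$ and $\rho=6L/n$. Take one partition into at most $n$ intervals of length at most $\lceil N/n\rceil$. Take another into at most $n$ intervals on which $\tau_i$ has range at most $\rho$. Their common refinement has at most $2n-1\le m$ intervals.

On each such interval $I$, keep the powers and use a constant $\tau\in[\min_I\tau_i,\max_I\tau_i]$. By continuity, we can choose it so that the new rates satisfy $\sum_{i\in I}(t_i'-t_i)=0$.

By (7), $db_i/dt_i=-\mu(t_i)$, where $\mu(t)=e^t/(e^t+\kappa)\in(0,1)$ and $|\mu'|\le1/4$. Whenever $t_i'\ne t_i$, both lie in $[\min_I\tau_i,\max_I\tau_i]$. Let $\mu_I$ be the value of $\mu$ at the midpoint of this range. Then

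$$|t_i'-t_i|\le\rho,\qquad b_i'-b_i=-\mu_I(t_i'-t_i)+e_i,\qquad|e_i|\le\rho^2/8.$$

Consider a cut at level 1 for $i\le k$, at level 2 for $k<i\le l$, and at level 3 afterwards. Its sum in (6) is

$$\sum_{i\le k}(t_i-t_i')+\sum_{i\le l}(b_i-b_i').$$

The terms linear in $t_i'-t_i$ cancel over each complete interval. Each of the two sums includes at most one incomplete interval, contributing at most $N/n$ slots. The total loss per slot is therefore at most

$$4\epsilon+\frac{2\rho}{n}+\frac{\rho^2}8\le\frac{4+48L+18L^2}{m^2}\le\frac{70L^2}{m^2},$$

since $L=\ln(m^2+2)>1$. ∎

### B. Lower Bounds

We construct instances in which many cuts are nearly tight at once. Call a cut *admissible* if $J_i=1$ for all $i$, or $J_i\ge2$ for all $i$. For a random admissible cut, define

$$w_{ji}=\Pr(J_i=j),\qquad W_i=\sum_{j\le K}w_{ji},\qquad\pi_{ji}=w_{ji}/W_i\quad(j\le K).$$

If $W_i=0$, take $\pi_i$ uniform. For probability vectors $\theta_1,\dots,\theta_N$ on $\{1,\dots,K\}$, let

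$$\Psi(\theta)=\sum_iW_i\,D(\pi_i\|\theta_i),$$

where $D$ is the relative entropy.

**Lemma 4** *Fix $K$, $N$ and $\delta>0$. There are noise variances and source arrivals, and an assignment of a sequence $\theta$ to each $m$-step policy $R$, such that:*

1. *$\theta_i$ is constant on each interval of the policy;*
2. *for every random admissible cut, there are relay arrivals under which every such policy has $z^*-z(R)\ge\Psi(\theta)-\delta$.*

*This holds for every $m$, with free or fixed powers.*

**Proof:** Choose $\eta\in(0,1)$ with $-N\ln(1-\eta)\le\delta/2$. Let $M$ be large. All asymptotic estimates below are for $M\to\infty$, with constants depending only on $K$, $N$ and $\eta$. Set

$$A=\frac{N+1}2,\qquad c_1=M^{2-A},\qquad c_j=M^j\ \ (j\ge2),\qquad E_{si}=M^{K+i}-\sigma_K^2.$$

These arrivals increase, so the fixed powers are $P_i=E_{si}$.

*The sequence $\theta$.* Consider an interval with one priority, and let $\bar P=\sum_iE_{si}$. Using (4), define the probability vector $\bar\theta_j=c_je^{R_j(\bar P)}/(\bar P+\sigma_K^2)$. If $P\le\bar P$ and $R_j(P)>0$, the integrand in (4) is at least $1/(\sigma_K^2+y)$ on $[P,\bar P]$. Hence, for all $P\le\bar P$,

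$$c_je^{R_j(P)}\le\max\{c_j,\ \bar\theta_j(P+\sigma_K^2)\}.$$

Every feasible power has $P_i+\sigma_K^2\le(1+o(1))M^{K+i}$, and $c_j\le M^{K+i-1}$. On this interval, set $\theta_{ji}=(\bar\theta_j+1/M)/(1+K/M)$. Then

$$R_{ji}\le\ln\big(\theta_{ji}M^{K+i}/c_j\big)+o(1). \tag{8}$$

*A reference policy.* Given the random cut, let

$$\theta^*_{ji}=(1-\eta)\pi_{ji}+\eta/K,\qquad R^*_{ji}=\ln\big(\theta^*_{ji}M^{K+i}/c_j\big).$$

Up to $O(1)$, the layer rates $r^*_{ji}$ equal $A\ln M$ for $j=1$, $\ln M$ for $1<j<K$, and $i\ln M$ for $j=K$. They are positive, so $R^*$ satisfies (1) with $P_i=E_{si}$. Define the relay arrivals by

$$u^*_{ji}=(i-A)\ln M+\sum_{l\le j}r^*_{li},\qquad E_{ji}=e^{u^*_{ji}}.$$

If relay $j$ spends $E_{ji}$ on layer $j$ in slot $i$, then $u_{ji}\ge u^*_{ji}$. The relays can then forward $\bar r_{1i}=u^*_{1i}>0$ and $\bar r_{ji}=r^*_{ji}$ for $j\ge2$. Data causality holds because $\sum_{i\le k}(i-A)\le0$, with equality at $k=N$. Thus $z^*\ge Z\triangleq\sum_iR^*_{1i}$.

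*The loss.* We have $E_{11}=\Omega(M)$, and increasing either index multiplies $E_{ji}$ by $\Omega(M)$. Stored energy and the energy of lower-numbered relays are therefore negligible. Precisely, by Minkowski's inequality, any relay policy has

$$e^{u_{ji}}\le1+\Big(\sum_{q\le j}\Big(\sum_{i'\le i}E_{qi'}\Big)^{1/2}\Big)^2=(1+o(1))E_{ji}. \tag{9}$$

For $j\ge2$, we have $R^*_{ji}+u^*_{j-1,i}=R^*_{1i}+(i-A)\ln M$. So every admissible cut satisfies $\sum_i(R^*_{J_i,i}+u^*_{J_i-1,i})=Z$. Lemma 1, (8) and (9) now give

$$z(R)\le Z-\sum_{i:\,J_i\le K}\ln\frac{\theta^*_{J_i,i}}{\theta_{J_i,i}}+o(1).$$

Average over the random cut and use $\theta^*\ge(1-\eta)\pi$. This gives $z^*-z(R)\ge\Psi(\theta)-\delta/2-o(1)$, which proves the lemma for large $M$. ∎

**Proof of the lower bound in Theorem 1:** Let $1/2\le\mu_1\le\dots\le\mu_N\le1$. With probability $1/2$, take the cut identically equal to 1. Otherwise, take level 2 on a random initial segment and level 3 afterwards, so that $w_{2i}=(1-\mu_i)/(2\mu_i)$. This is possible because these numbers are non-increasing and at most $1/2$. Then $W_i\ge1/2$ and $\pi_{1i}=\mu_i$, so Pinsker's inequality gives

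$$\Psi(\theta)\ge\sum_i(\mu_i-\theta_{1i})^2. \tag{10}$$

Take $\mu_i=1/2+i/(2N)$. An interval of length $\ell$ with constant $\theta_i$ contributes at least $(\ell^3-\ell)/(48N^2)$. Over at most $m$ intervals, $\sum\ell^3\ge N^3/m^2$. Hence

$$\frac{z^*-z_m}{N}\ge\frac1{48}\Big(\frac1{m^2}-\frac1{N^2}\Big)-\frac\delta N.$$

Letting $N\to\infty$ gives the lower bound. Taking $m=N-1$ and $\delta$ small gives the last claim of the theorem. ∎

For three or more relays, we use the following fact. If $\pi'(S)=0$, then for every $\theta$,

$$D(\pi\|\theta)+D(\pi'\|\theta)\ge\pi(S)\ln2. \tag{11}$$

Indeed, the left side is smallest at $\theta=(\pi+\pi')/2$. There, the coordinates in $S$ contribute $\pi(S)\ln2$, and each other coordinate contributes a non-negative amount.

**Proof of the lower bounds in Theorem 2:** First take $N=K-1$ and the deterministic cut $J_i=i+1$. An interval of length $\ell$ contributes $-\sum_i\ln\theta_{i+1,i}\ge\ell\ln\ell$, since the $\ell$ coordinates involved have sum at most one. Thus $\Psi\ge N\ln(N/m)$, which gives the first bound.

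Next, let $n=2m$ and $N=2n+K-3$. Choose $c$ uniformly from $\{1,\dots,n\}$, and let $J_i$ be $i-2c+3$ clipped to $[2,K+1]$. Let $S_i$ be the set of levels in $\{3,\dots,K\}$ that have positive probability in slot $i$. Each has probability $1/n$, and $S_i\cap S_{i-1}=\emptyset$ by parity. Also,

$$|S_i|\le K-2,\qquad\sum_{i=2}^N|S_i|=n(K-2),\qquad W_{i-1}\ge W_i>0.$$

If $\theta_{i-1}=\theta_i$, then by (11), terms $i-1$ and $i$ of $\Psi$ add up to at least $|S_i|\ln2/n$. This applies to all but at most $m-1$ values of $i$, and each term is counted at most twice. Therefore,

$$\Psi(\theta)\ge\frac{\ln2}{2n}(n-m+1)(K-2)\ge\frac{(K-2)\ln2}{4}.$$

Dividing by $N=4m+K-3$ and letting $\delta\to0$ gives the second bound. ∎

### C. Information Needed at the Source

Step functions are only one way to describe a source policy, and we now allow any description. Take fixed powers. Let $B_K(\varepsilon)$ be the least integer $B$ with the following property. For all $N$, noise variances and source arrivals, there is a list of at most $2^B$ source policies such that, for all relay arrivals, some listed policy has $z(R)\ge z^*-\varepsilon N$. This is the number of bits that a controller knowing the relay arrivals must send to the source.

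**Theorem 3** *With fixed powers, as $\varepsilon\to0$,*

$$\Omega(\varepsilon^{-1/2})\le B_2(\varepsilon)\le O\big(\varepsilon^{-1/2}\ln^2(1/\varepsilon)\big),$$

*and for each fixed $K\ge3$,*

$$\Omega(\varepsilon^{-1})\le B_K(\varepsilon)\le O\big(\varepsilon^{-1}\ln(1/\varepsilon)\big).$$

**Proof:** *Lower bounds.* We may assume that every listed policy is an $N$-step policy. By the Gilbert–Varshamov argument, $\{0,1\}^n$ contains at least $e^{n/8}$ words at pairwise Hamming distance at least $n/4$. We attach a random cut to each such word $\xi$. In Lemma 4, the resulting instances differ only in their relay arrivals, and $\theta$ does not depend on those arrivals. If no policy serves two of the words, then $B\ge n/8$.

For $K=2$, take $N=n$ and $\mu_i=1/2+(2i-\xi_i)/(4n)$ in (10). For any two words and any $\theta$, the two values of $\Psi$ add up to at least $(n/4)/(32n^2)$. If $\varepsilon<1/(256n^2)$ and $\delta$ is small, no policy serves both.

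For $K\ge3$, take $N=2n$ and $c$ uniform on $\{1,\dots,n\}$. The cut is at level 2 before slot $2c-1+\xi_c$, at level 3 in that slot, and at level $K+1$ afterwards. If two words differ at $c$, they have the same $W_{2c-1}$, while $w_{3,2c-1}$ is $1/n$ for one and $0$ for the other. By (11), their values of $\Psi$ add up to at least $(\ln2)/4$. If $\varepsilon<\ln2/(16n)$ and $\delta$ is small, no policy serves both.

*Upper bound for $K=2$.* Start from the $m$-step policy in the proof of Theorem 1. Its values lie in $\mathcal T$, which does not depend on the relay arrivals. Move each change point down to a multiple of $\lceil N/m^3\rceil$. This alters at most $N/m^2$ slots, each by at most $2L$. Then round each value to one of $m^2+1$ equally spaced points of $\mathcal T$.

By (7), $s_i$ and $b_i$ are 1-Lipschitz in $\tau$. So (6) bounds the additional loss by $4LN/m^2$. At most $((m^3+1)(m^2+1))^m$ policies can result. This list is finite, so by continuity it also covers $E_{11}=0$ or $E_{21}=0$. Taking $m=O(\varepsilon^{-1/2}\ln(1/\varepsilon))$ proves the bound.

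*Upper bound for $K\ge3$.* Use the construction for Theorem 2 with $m=\lceil4K/\varepsilon\rceil$. It loses at most $\varepsilon/2$ per slot, and its intervals depend only on $N$ and $m$. (If $N\le m$, use single slots.) Let $\eta=\varepsilon/(6K)$. For $1\le l<K$, clip $x_l$ to $[\eta\sigma_{l+1}^2,\sigma_{l+1}^2/\eta]$, and round down to an integer power $x_l'$ of $e^\eta$. This preserves the order of the cut-offs. Let $j'(y)$ be the new layer assignment.

If $j'(y)<j(y)=l+1$, then $y<x_l'\le\eta\sigma_{l+1}^2$, and the integrand in (4) falls by at most $1/\sigma_{l+1}^2$. This costs at most $\eta$ for each $l$. If $j'(y)>j(y)$, the integrand falls by at most the sum, over all $l$ with $x_l'\le y<x_l$, of

$$\frac1{\sigma_l^2+y}-\frac1{\sigma_{l+1}^2+y}\le\min\Big\{\frac1y,\frac{\sigma_{l+1}^2}{y^2}\Big\}.$$

This costs at most $2\eta$ for each $l$. So every $R_{ji}$ falls by at most $3K\eta=\varepsilon/2$, and (6) applies. Each of the $m(K-1)$ cut-offs takes $O(\eta^{-1}\ln(1/\eta))$ values, which proves the bound. ∎

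## IV. CONCLUSION

We bounded the cost of limiting priority changes in the decode-and-forward energy harvesting diamond channel. With two relays, the $N$ priorities of [1] can all be needed for exact optimality. For a loss of $\varepsilon$ per slot, about $\varepsilon^{-1/2}$ intervals are sufficient and in the worst case necessary, up to a logarithmic factor. With $K\ge3$ relays, the worst-case loss with $m$ intervals is $\Theta(\log(1+K/m))$. For fixed source powers and fixed $K$, the same exponents govern the number of bits that the source must receive. Whether $\Delta_2(m)=\Theta(m^{-2})$ remains open.

## V. APPENDIX: PROOF OF LEMMA 3

Write $u_i=u_{1i}$ and $v_i=u_{2i}$. Slot $i$ contributes $s_i$, $b_i+u_i$ or $v_i$ to (5), at levels 1, 2 and 3, respectively. We take as variables $e^{s_i}$, $e^{b_i}$ and the relay powers. In both versions of the problem, the feasible set is a compact polytope. Each of $e^{s_i},e^{b_i},e^{u_i},e^{v_i}$ is positive and concave on it, so the throughput $F$ given by (5) is concave.

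*Regularization.* Following the logarithmic barrier method [11], let $y$ maximize

$$F+\epsilon\sum_i(s_i+b_i+u_i+v_i).$$

Let $y^*$ maximize $F$. Moving from $y$ to $(1-\eta)y+\eta y^*$ lowers each of the $4N$ added rates by at most $-\ln(1-\eta)$. It raises $F$ by at least $\eta(z^*-F(y))$. Letting $\eta\to0$ gives $F(y)\ge z^*-4\epsilon N$.

By the minimax theorem, there is a random cut, supported on the cuts that attain (5) at $y$, such that $y$ maximizes

$$\sum_i\big(\alpha_is_i+\beta_ib_i+\beta_iu_i+\omega_iv_i\big). \tag{12}$$

Here $\alpha_i,\beta_i,\omega_i$ equal $\epsilon$ plus the probabilities of $J_i=1,2,3$, respectively. All three lie in $[\epsilon,1+\epsilon]$. The sequence $\alpha_i$ is non-increasing, while $\beta_i+\omega_i$ is non-decreasing and at most $1+2\epsilon$. The source and relay parts of (12) are maximized separately. From here on, all rates are those of $y$.

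*Source conditions.* With free powers, let $P_i$ be the power actually used. With fixed powers, all of $P_i$ is used, since $\alpha_i>0$. Thus $t_i\le a_i$, with equality if and only if $b_i=0$. Exchanging power between $c_1e^{s_i}$ and $c_2e^{b_i}$ within a slot gives

$$t_i>0\ \Rightarrow\ e^{t_i}\le\frac{\kappa\alpha_i}{\beta_i},\qquad\quad b_i>0\ \Rightarrow\ e^{t_i}\ge\frac{\kappa\alpha_i}{\beta_i}. \tag{13}$$

*Relay conditions.* Since $E_{11},E_{21}>0$, Slater's condition holds for the relay energy constraints. Let $\gamma_{ji}$ be the sum of the multipliers of relay $j$'s constraints with $k\ge i$. It is non-increasing in $i$. It is also positive, since otherwise the Lagrangian would be unbounded.

By the Cauchy–Schwarz inequality, the least cost of delivering received power $Q$ in layer 2 is $h_iQ$, where

$$h_i=\frac{\gamma_{1i}\gamma_{2i}}{\gamma_{1i}+\gamma_{2i}}.\qquad\text{Let}\quad\psi_i=\gamma_{1i}-h_i=\frac{\gamma_{1i}^2}{\gamma_{1i}+\gamma_{2i}}.$$

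Then $(U,V)=(e^{u_i},e^{v_i})$ maximizes $\beta_i\ln U-\psi_iU+\omega_i\ln V-h_iV$ over $1\le U\le V$. For given $U$, the best $V$ is $\max\{U,\omega_i/h_i\}$. The resulting derivative in $U$ is $\min\{\beta_i/U-\psi_i,\ (\beta_i+\omega_i)/U-\gamma_{1i}\}$. Hence

$$e^{u_i}=\max\Big\{1,\ \min\Big\{\frac{\beta_i}{\psi_i},\ \frac{\beta_i+\omega_i}{\gamma_{1i}}\Big\}\Big\}. \tag{14}$$

We now bound the total decrease of $t_i$. Consider a slot $k$ with $d_k\triangleq t_k-t_{k+1}>0$, so that $t_k>0$. There are three cases.

**Case 1:** $b_{k+1}=0$. With fixed powers, this would give $t_{k+1}=a_{k+1}\ge a_k\ge t_k$, which is impossible. With free powers, we may move a little energy from $c_1e^{s_k}$ to $c_1e^{s_{k+1}}$. Optimality requires $\alpha_{k+1}e^{-s_{k+1}}\le\alpha_ke^{-s_k}$. Hence $d_k\le s_k-s_{k+1}\le\ln(\alpha_k/\alpha_{k+1})$.

**Case 2:** $b_{k+1}>0$ and $\beta_{k+1}\le\beta_k$. Then (13) gives $d_k\le\ln(\alpha_k/\alpha_{k+1})$.

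The decreases in these two cases add up to at most $\ln(\alpha_1/\alpha_N)\le L$.

**Case 3:** $b_{k+1}>0$ and $\beta_{k+1}>\beta_k$. Some minimizing cut has $J_k=1$ and $J_{k+1}=2$. Changing $J_k$ to 2, or $J_{k+1}$ to 1, gives another cut, whose value cannot be smaller. Therefore,

$$0\le u_{k+1}\le t_{k+1}<t_k\le u_k.$$

In particular, $u_k>0$, so $e^{u_k}$ equals the inner minimum in (14). The sequence $(\beta_i+\omega_i)/\gamma_{1i}$ is non-decreasing, so $e^{u_{k+1}}<(\beta_{k+1}+\omega_{k+1})/\gamma_{1,k+1}$. By (14), this forces $e^{u_{k+1}}\ge\beta_{k+1}/\psi_{k+1}$. Thus

$$\frac{\beta_{k+1}}{\psi_{k+1}}\le e^{t_{k+1}}<e^{t_k}\le\min\Big\{\frac{\beta_k}{\psi_k},\ \frac{1+2\epsilon}{\gamma_{1k}}\Big\}. \tag{15}$$

Multiplying (15) by the corresponding inequalities in (13) eliminates $\beta$:

$$\frac{\kappa\alpha_{k+1}}{\psi_{k+1}}\le e^{2t_{k+1}},\qquad e^{2t_k}\le\frac{\kappa\alpha_k}{\psi_k}.$$

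Define the non-increasing sequence $\Phi_i=\sqrt{\kappa\alpha_i(\gamma_{1i}+\gamma_{2i})}$. Since $\gamma_{1,k+1}\le\gamma_{1k}$, we obtain

$$I_k\triangleq\big(\gamma_{1k}e^{t_{k+1}},\ \gamma_{1k}e^{t_k}\big)\subseteq(\Phi_{k+1},\Phi_k).$$

The intervals $I_k$ arising in Case 3 are therefore pairwise disjoint. By (15) and $\psi_{k+1}\le\gamma_{1k}$, they all lie in $[\epsilon,1+2\epsilon]$. The logarithmic length of $I_k$ is $d_k$, so these decreases add up to at most $\ln((1+2\epsilon)/\epsilon)=L$.

Combining the three cases gives $\sum_k(t_k-t_{k+1})^+\le2L$.

Finally, let $\tau_i=\max\{t_i,\ln\kappa-L\}$. Since $|\ln(\alpha_i/\beta_i)|\le L$, (13) gives $\tau_i\in\mathcal T$. If $\tau_i>t_i$, then (13) forces $b_i=0$, so $t_i=a_i$. In all slots, therefore, $t_i=\min\{\tau_i,a_i\}$, and the cut-offs $\tau_i$ produce the source rates of $y$. The total decrease of $\tau_i$ is at most that of $t_i$, and $\mathcal T$ has length at most $2L$. Hence

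$$\sum_{i<N}|\tau_{i+1}-\tau_i|=2\sum_{i<N}(\tau_i-\tau_{i+1})^++\tau_N-\tau_1\le6L.\qquad∎$$
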